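\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{ON COUNTING THE SPIKES OF A HIGH-DIMENSIONAL POPULATION WITHOUT INDEPENDENT COMPONENTS OR HIGHER MOMENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spiked covariance matrix is a low-rank perturbation of a multiple of the identity. When the ratio of dimension to sample size tends to $c$, its spikes can be counted from the sample eigenvalues if they exceed $1+\sqrt c$ and the observations are built from independent light-tailed components. We construct an estimator which needs neither independent components nor any moment beyond the second. If the squared one-dimensional marginals are uniformly integrable, it is strongly consistent for spikes above $1+\sqrt{\kappa c}$, where $\kappa\ge1$ measures the dispersion of the norm of an observation. We have $\kappa=1$ whenever this norm concentrates, in particular for i.i.d.\ components with finite variance. The spikes may be equal, their number may grow, and neither the variance nor $\kappa$ has to be known. The threshold is optimal for every $\kappa$, and no function of the sample eigenvalues has the same guarantee.
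\end{abstract}

\section{Introduction}

Many high-dimensional data sets are modelled as white noise to which a few directions of larger variance are added. These directions are the factors of econometrics and the sources of array processing. In random matrix theory the corresponding population eigenvalues are called spikes \cite{Johnstone}.

Their number $q_0$ has to be found before the model can be fitted. We study this problem when the dimension $p$ and the sample size $n$ satisfy $p/n\to c>0$.

Passemier \& Yao \cite{PY12} estimate $q_0$ by thresholding the gaps between consecutive sample eigenvalues. Their main theorem concerns a fixed number of distinct spikes above $1+\sqrt c$, a known variance, and i.i.d.\ symmetric components with sub-exponential decay. It is stated as an almost sure result, and its proof gives convergence in probability. Later work allows equal spikes \cite{PY14}, components with four moments \cite{Onatski,BCF,CMC}, and growing spikes or a growing number of them \cite{CHP,HZGZ}. These results keep independent components and a fourth moment. The methods designed for heavier tails rely instead on elliptical symmetry or on a special role of the observed coordinates; see Section 6.

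In this paper we replace these structural hypotheses by one condition, the uniform integrability of the squared one-dimensional marginals. Theorem \ref{main} gives a single estimator, with no input other than the data, which almost surely stops overestimating $q_0$ and which is strongly consistent for spikes above $1+\sqrt{\kappa c}$. The parameter $\kappa$ is defined in \eqref{kappa}. It equals one in the model of \cite{PY12} for \emph{every} law with finite variance, so the greater generality costs nothing in the threshold. To our knowledge this special case is already new. Theorem \ref{optimal} shows that the threshold cannot be lowered, that the integrability condition cannot be dropped, and that one has to look beyond the sample eigenvalues.

Our approach combines several existing ideas. We weight each observation according to its norm, as in the first iteration of a Maronna estimator \cite{Maronna}. The resulting matrix plays the part of the Bethe Hessian of Saade, Krzakala \& Zdeborov\'a \cite{SKZ}, which counts the communities of a sparse graph; see also \cite{SZ}. Its outliers are found with non-backtracking test vectors, in the spirit of Mohanty, Raghavendra \& Wu \cite{MRW}. The noise is controlled by the barrier method of Batson, Spielman \& Srivastava \cite{BSS}, which was adapted to random vectors in \cite{SV,CT}. Our version follows the whole resolvent instead of its trace, and it may reject observations. Discarding or downweighting a small part of the data is a standard device both for random matrices \cite{RV} and in robust statistics \cite{DKKLMS}.

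Section 2 describes the model and the idea of the estimator. Section 3 contains its definition and the proof of consistency. Optimality is proved in Section 4. Section 5 gives a polynomial-time version which covers the setting of \cite{PY12}. We compare with other methods in Section 6 and treat corrupted observations in Section 7.

\section{Spiked Population Model with Dependent Components}

We observe independent copies $x_1,\dots,x_n$ of $x=V^{1/2}y\in\R^p$, where $\E yy^*=I$ and
\[
\operatorname{spec}(V)=\sigma^2(\alpha_1,\dots,\alpha_{q_0},1,\dots,1),\qquad \alpha_1\ge\dots\ge\alpha_{q_0}>1 .
\]
The number $\sigma>0$ is fixed. The quantities $p$, $q_0\ge0$, $V$ and the law of $y$ may depend on $n$. The hypotheses below are invariant under rotations, so they cover the model $EV^{1/2}y=(EVE^*)^{1/2}Ey$ of \cite{PY12}, where $E$ is orthogonal.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a symmetric matrix $A$, $\lambda_j(A)$ is its $j$-th largest eigenvalue and $A_+$ its positive part. The orthogonal projection onto $\ker(V-\sigma^2I)$ is denoted by $P$, and $S_n=\frac1n\sum_ix_ix_i^*$. Constants $C$ do not depend on $n$.

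\begin{assumption}\label{A1}
As $L\to\infty$,
\[
\omega(L):=\sup_n\sup_{|v|=1}\E\big[\ip yv^2\one_{\{\ip yv^2>L\}}\big]\longrightarrow0 .
\]
\end{assumption}

\begin{assumption}\label{A2}
$p/n\to c\in(0,\infty)$ and $\sum_{k\le q_0}\alpha_k^2=o(n)$.
\end{assumption}

Assumption \ref{A1} is condition (WTP-a) of \cite{CT}. Assumption \ref{A2} allows, for example, $o(n)$ bounded spikes. The function $\psi(\delta)=\inf_{L>0}(L\delta+\omega(L))$ is nondecreasing and tends to $0$ with $\delta$. For every random variable $g\in[0,1]$ and deterministic $v$,
\begin{equation}\label{UI}
\E\big[g\ip yv^2\big]\le\psi(\E g)\,|v|^2 .
\end{equation}
With $r=|y|^2/p$, we define
\begin{equation}\label{kappa}
\kappa=\sup_{M>0}\ \limsup_{n\to\infty}\big\|\E\big[r\one_{\{r\le M\}}\,yy^*\big]\big\| .
\end{equation}

\begin{lemma}\label{kap}
Under Assumption \ref{A1}, $\kappa\ge1$. If $|y|^2/p\to1$ in probability, then $\kappa=1$.
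\end{lemma}

\begin{proof}
Averaging \eqref{UI} over an orthonormal basis gives $\E[r\one_{\{r>M\}}]\le\psi(1/M)$. For large $M$, the normalized trace of the matrix in \eqref{kappa} is therefore $\E[r^2\one_{\{r\le M\}}]\ge(1-\psi(1/M))^2$. Also by \eqref{UI}, its norm is at most $1+\delta+M\psi(\Pb(r>1+\delta))$ for every $\delta>0$.
\end{proof}

Assumption \ref{A1} holds in each of the following cases.
\begin{itemize}
\item The components of $y$ are i.i.d.\ with a fixed law of mean $0$ and variance $1$. Indeed, truncating and recentring them writes $\ip yv$ as the sum of a variable bounded in $L^4$ and a variable of arbitrarily small variance, uniformly in $|v|=1$. The law of large numbers gives $\kappa=1$.
\item The vector $y$ is centred and log-concave. Again $\kappa=1$; see \cite[Proposition 1.3]{CT}.
\item $y=\varrho\zeta$, where $\zeta\sim\mathcal N(0,I)$ and $\varrho$ is an independent scalar with a fixed law and $\E\varrho^2=1$. Here $\kappa=\E\varrho^4\in[1,\infty]$.
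\item The marginals $\ip yv$, $|v|=1$, are bounded in $L^{2+\delta}$ for some $\delta>0$. The dependence between the components is arbitrary.
\end{itemize}

We now explain the idea of the estimator. For light-tailed independent components, a spike $\alpha>1+\sqrt c$ produces an eigenvalue of $S_n$ near $\sigma^2\phi(\alpha)$, where $\phi(\alpha)=\alpha+c\alpha/(\alpha-1)$ \cite{BS}. For $s>0$ and $J\subset\{1,\dots,n\}$, put
\[
T_J(s)=\sum_{i\in J}\frac{x_ix_i^*}{ns+|x_i|^2}.
\]
If all $|x_i|^2$ are close to $\sigma^2p$, the full sum is close to $S_n/(s+\sigma^2c)$. Comparing its eigenvalues with $1+\sigma^2/s$ then amounts to comparing those of $S_n$ with $\sigma^2\phi(1+s/\sigma^2)$. We shall see that the level $1+\sigma^2/s$ remains valid under Assumption \ref{A1}, in the following sense. Noise eigenvalues noticeably above it can be destroyed by deleting $o(n)$ observations. For a suitable $s$, the eigenvalues due to spikes survive every such deletion.

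\section{Case of Arbitrary Multiplicities and Unknown Variance}

For $\varepsilon,\theta\ge0$, let $\mathcal S(\theta)=\{k/n: 1\le k\le n^2,\ k/n\ge\theta\sqrt{p/n}\}$ and
\[
N_n(\varepsilon,\theta)=\max_{s\in\mathcal S(\theta)}\ \min_{\#J^c\le\varepsilon n}\ \#\big\{j:\lambda_j(T_J(s))>1+\theta/s\big\},
\]
with $\max\emptyset=0$. We choose $\varepsilon$ and $\theta$ from the data. Write $\bar x=x\one_{\{|x|^2\le n\log n\}}$ and
\[
\hat\sigma^2=\frac1{np}\sum_{i=1}^n|\bar x_i|^2,\qquad
g(x,x')=\frac{\ip x{x'}^2}{(n+|x|^2)(n+|x'|^2)},\qquad
h(x,x')=\frac{\ip{\bar x}{\bar x'}^2}{p}+n\,g(x,x')^2 .
\]
Take five disjoint blocks of $\lfloor n/5\rfloor$ observations. In each block, average $h(x_i,x_j)$ over the pairs $i\ne j$, and let $U_n$ be the median of the five averages. Our estimator is
\[
\hat q_n=N_n(\hat d_n,\hat\theta_n),\qquad\text{where}\quad
\hat d_n=\Big(|U_n-\hat\sigma^4|+\frac1{\log n}\Big)^{1/30},\quad \hat\theta_n=(1+\hat d_n)\hat\sigma^2 .
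\]

\subsection{Consistency}

Almost sure statements will come from the Borel--Cantelli lemma. They hold for any joint law of the samples of different sizes.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] Almost surely, $\hat q_n\le q_0$ for all large $n$.
\item[(ii)] Suppose also that all spikes are at least $\alpha_*$, for a constant $\alpha_*>1+\sqrt{\kappa c}$. Then almost surely $\hat q_n=q_0$ for all large $n$.
\end{itemize}
\end{theorem}

By the first example of Section 2, this contains the following result for the model of \cite{PY12}.

\begin{corollary}
Let $y$ have i.i.d.\ components with any fixed law of mean $0$ and variance $1$. Let the spikes $\alpha_1\ge\dots\ge\alpha_{q_0}>1+\sqrt c$ be fixed, and let $p/n\to c>0$. Then $\hat q_n\to q_0$ almost surely.
\end{corollary}

The proof rests on three propositions. With $x'$ an independent copy of $x$, define the deterministic quantities
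\[
\bar V=\E\bar x\bar x^*,\qquad \bar\sigma^2=\frac{\tr\bar V}p,\qquad \nu_n=\frac{\|\bar V-\bar\sigma^2I\|_F^2}p,\qquad \tau_n=n\,\E g(x,x')^2,
\]
\[
d_n=\Big(\nu_n+\tau_n+\frac1{\log n}\Big)^{1/30},\qquad \theta_n=(1+d_n/4)\,\bar\sigma^2 .
\]
Assumptions \ref{A1} and \ref{A2} are in force in the rest of this section. The first proposition concerns the tuning parameters.

\begin{proposition}\label{tuning}
We have $\bar\sigma^2\to\sigma^2$ and $d_n\to0$. Almost surely, $\hat d_n/d_n\to1$ and $\hat\sigma^2-\bar\sigma^2=o(d_n)$.
\end{proposition}

The second says that few deletions are enough to control the noise.

\begin{proposition}\label{noise}
For large $n$, the following holds with probability at least $1-n^2e^{-nd_n^2/8}$. For each $s\in\mathcal S(\theta_n)$ there is a set $J$ with $\#J^c\le nd_n/2$ and $\|PT_J(s)P\|\le1+\theta_n/s$.
\end{proposition}

The third says that the spikes resist deletions.

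\begin{proposition}\label{signal}
Under the hypothesis of Theorem \ref{main}(ii), fix $s$ with $\sigma^2\sqrt{\kappa c}<s<\sigma^2(\alpha_*-1)$. There are constants $\varepsilon_0,\gamma>0$ such that, for all large $n$ with $q_0\ge1$, with probability at least $1-e^{-\varepsilon_0^2n/4}$,
\[
\lambda_{q_0}(T_J(s))\ge1+\sigma^2/s+\gamma\qquad\text{for all $J$ with }\#J^c\le\varepsilon_0n .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Since $d_n\ge(\log n)^{-1/30}$, the failure probabilities above are summable. Almost surely, for large $n$, the events of the propositions therefore hold, and
\begin{equation}\label{sandwich}
\hat d_n\ge d_n/2,\qquad \hat\theta_n\ge\theta_n,\qquad \hat d_n\to0,\qquad\hat\theta_n\to\sigma^2 .
\end{equation}

\noindent\emph{Case of $j=q_0+1$.} Let $s\in\mathcal S(\hat\theta_n)\subset\mathcal S(\theta_n)$, and take $J$ from Proposition \ref{noise}. Then $\#J^c\le\hat d_nn$. Since $P$ has rank $p-q_0$, the min-max principle gives $\lambda_{q_0+1}(T_J(s))\le1+\hat\theta_n/s$. Hence $\hat q_n\le q_0$.

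\smallskip
\noindent\emph{Case of $1\le j\le q_0$.} Take $s$ as in Proposition \ref{signal} and put $s_n=\lfloor ns\rfloor/n$. As $\kappa\ge1$, we have $s>\sigma^2\sqrt c$, so $s_n\in\mathcal S(\hat\theta_n)$ for large $n$. Moreover $T_J(s_n)\succeq T_J(s)$. For large $n$ and every $J$ with $\#J^c\le\hat d_nn$, it follows that
\[
\lambda_{q_0}(T_J(s_n))\ge1+\sigma^2/s+\gamma>1+\hat\theta_n/s_n .
\]
Hence $\hat q_n\ge q_0$.

\smallskip
\noindent\emph{Conclusion.} The first case proves (i), and the two cases together prove (ii).
\end{proof}

\subsection{Estimation of the variance and of the deletion level}

\begin{proof}[Proof of Proposition \ref{tuning}]
Assumption \ref{A2} gives $\|V-\sigma^2I\|_F^2=o(n)$. Thus $\tr V$ and $\tr V^2$ are $O(n)$, and $\|V\|=o(\sqrt n)$. By Markov's inequality and \eqref{UI},
\[
0\preceq V-\bar V\preceq\psi(C/\log n)\,V .
\]
So $\|V-\bar V\|_F^2=o(n)$, and $\nu_n+(\bar\sigma^2-\sigma^2)^2=\|\bar V-\sigma^2I\|_F^2/p\to0$.

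Next, $g=g(x,x')$ satisfies $0\le g\le1$, $g\le\ip x{x'}^2/n^2$ and $\E[g\mid x']\le\|V\|/n$. Applying \eqref{UI} conditionally on $x'$, with $v=V^{1/2}x'$, we get
\[
\tau_n\le\frac1n\E\big[g\ip x{x'}^2\big]\le\psi\Big(\frac{\|V\|}n\Big)\frac{\tr V^2}n\longrightarrow0 .
\]
Therefore $d_n\to0$.

The kernel $h$ satisfies
\[
\E h=\bar\sigma^4+\nu_n+\tau_n=O(1),\qquad 0\le h\le Cn\log^2n,\qquad \E[h\mid x']\le C\|V\|\log n .
\]
Its average over the pairs of a block of size $\ell=\lfloor n/5\rfloor$ has variance at most
\[
\frac4\ell\,\E\big(\E[h\mid x']^2\big)+\frac2{\ell(\ell-1)}\E h^2=O(n^{-1/2}\log n).
\]
This average differs from $\E h$ by more than $\log^{-2}n$ with probability $O(n^{-1/2}\log^5n)$. The median does so only if three of the five independent averages do, which has the summable probability $O(n^{-3/2}\log^{15}n)$. By Hoeffding's inequality, $\Pb(|\hat\sigma^2-\bar\sigma^2|>\log^{-2}n)$ is also summable. Almost surely, then, $\hat\sigma^2-\bar\sigma^2$ and $\hat d_n^{30}-d_n^{30}$ are $O(\log^{-2}n)$, while $d_n^{30}\ge1/\log n$.
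\end{proof}

\subsection{The non-spike eigenvalues}

We need two lemmas. Call a property of a family of observations \emph{hereditary} if it holds for the empty family and passes to subfamilies. Its \emph{deletion number} is the least number of observations which must be removed from the sample for it to hold.

\begin{lemma}\label{mcd}
The deletion number $D$ of a hereditary property of $n$ independent observations satisfies $\Pb(D-\E D\ge\varepsilon n)\le e^{-2\varepsilon^2n}$ and $\Pb(D-\E D\le-\varepsilon n)\le e^{-2\varepsilon^2n}$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
Changing one observation changes $D$ by at most one, because that observation can be deleted. The claim is then McDiarmid's bounded differences inequality \cite{McD}.
\end{proof}

We also use the following fact. If $\xi,\xi'$ are i.i.d.\ bounded vectors, $\Xi=\E\xi^{\otimes4}$, and $G$ is a deterministic matrix, then
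\begin{equation}\label{tensor}
\E(\xi^*G\xi')^4=\ip{\Xi}{G^{\otimes4}\Xi}\le\|G\|^4|\Xi|^2=\|G\|^4\,\E\ip\xi{\xi'}^4 .
\end{equation}

\begin{lemma}\label{barrier}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ bounded vectors of $\R^p$. Assume that $n\E\xi_1\xi_1^*\preceq W=tI+R$, where $t>0$ and $0\preceq R\preceq I/4$. Let $\mu=n\E\ip{\xi_1}{\xi_2}^4$ and $0<\delta\le1/3$. The deletion number $D$ of the property
\[
\Big\|\sum_{i\in J}\frac{\xi_i\xi_i^*}{1+|\xi_i|^2}\Big\|\le1+(1+3\delta)t
\]
satisfies $\E D\le4\delta^{-1}\tr(RW)+2p\delta^2+2n\delta^{-9}\sqrt\mu$.
\end{lemma}

\begin{proof}
We examine the vectors one at a time. Put $H=(1+3\delta)W/n$ and $A_0=I-(1+3\delta)R$, so that $0\prec A_0^{-1}\preceq I+4R\preceq2I$. Given $A_{k-1}\succ0$, let $B_k=A_{k-1}+H$. We accept $\xi_k$ if
\[
\xi_k^*(B_k^{-1}-I)\xi_k\le\delta ,
\]
and then set $A_k=B_k-\xi_k\xi_k^*/(1+|\xi_k|^2)$. Otherwise we reject it and set $A_k=B_k$. An accepted vector has $\xi_k^*B_k^{-1}\xi_k<1+|\xi_k|^2$, so $A_k\succ0$ in both cases. Since $A_0+nH=(1+(1+3\delta)t)I$ and $A_n\succ0$, the accepted vectors have the required property. It remains to bound the expected number of rejections.

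Let $\eta=\delta^4$. For $e\in\{0,\eta\}$, put $G_{k,e}=(B_k+eI)^{-1}$ and $\Delta_{k,e}=(A_k+eI)^{-1}-G_{k,e}$. The matrix $G_{k,e}$ is measurable for $\mathcal F_{k-1}=\sigma(\xi_1,\dots,\xi_{k-1})$, and it is bounded because $B_k\succeq H$. If $\xi_k$ is rejected, $\Delta_{k,e}=0$. If it is accepted, the Sherman--Morrison formula gives
\[
\Delta_{k,e}=\frac{G_{k,e}\xi_k\xi_k^*G_{k,e}}{1+|\xi_k|^2-\xi_k^*G_{k,e}\xi_k},
\]
and the denominator is at least $1-\delta$. In both cases
\begin{equation}\label{jump}
0\preceq\Delta_{k,e}\preceq(1+2\delta)\,G_{k,e}\xi_k\xi_k^*G_{k,e}.
\end{equation}
Writing $G=G_{k,e}$, the resolvent identity gives
\[
(A_{k-1}+eI)^{-1}=G+GHG+GH(A_{k-1}+eI)^{-1}HG\succeq G+\frac{1+3\delta}n\,GWG .
\]
By \eqref{jump}, $\E[\Delta_{k,e}\mid\mathcal F_{k-1}]\preceq\frac{1+2\delta}nGWG$. Consequently
\begin{equation}\label{drift}
(A_k+eI)^{-1}-(A_{k-1}+eI)^{-1}\preceq\Delta_{k,e}-\E[\Delta_{k,e}\mid\mathcal F_{k-1}]-\frac\delta n\,G_{k,e}WG_{k,e}.
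\end{equation}

First take $e=0$. Summing \eqref{drift} over $k$ and taking the expected trace, we obtain
\begin{equation}\label{square}
\sum_{k=1}^n\E\,\xi_k^*G_{k,0}^2\xi_k\le\frac1n\sum_{k=1}^n\E\tr(WG_{k,0}^2)\le\frac{\tr A_0^{-1}}\delta\le\frac{2p}\delta .
\end{equation}

Now take $e=\eta$, and consider the martingale $Y_k=\sum_{j\le k}(\Delta_{j,\eta}-\E[\Delta_{j,\eta}\mid\mathcal F_{j-1}])$. By \eqref{drift},
\[
G_{k,\eta}\preceq(A_{k-1}+\eta I)^{-1}\preceq I+4R+Y_{k-1}.
\]
Since $G_{k,0}-G_{k,\eta}\preceq\eta G_{k,0}^2$, it follows that
\begin{equation}\label{split}
B_k^{-1}-I\preceq4R+\eta G_{k,0}^2+Y_{k-1}.
\end{equation}
The vector $\xi_k$ is independent of $\mathcal F_{k-1}$. Orthogonality of martingale increments and \eqref{jump} therefore give
\[
\E(\xi_k^*Y_{k-1}\xi_k)^2\le\sum_{j<k}\E(\xi_k^*\Delta_{j,\eta}\xi_k)^2\le4\sum_{j<k}\E(\xi_k^*G_{j,\eta}\xi_j)^4\le4\eta^{-4}\mu .
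\]
In the last step we used \eqref{tensor} conditionally on $\mathcal F_{j-1}$, and $\|G_{j,\eta}\|\le1/\eta$. By \eqref{square}, \eqref{split} and Markov's inequality, the expected number of rejections is at most
\[
\frac1\delta\Big(4\tr(RW)+\frac{2p\eta}\delta+\frac{2n\sqrt\mu}{\eta^2}\Big),
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{noise}]
For large $n$, every $s\in\mathcal S(\theta_n)$ is at least $\sigma^2\sqrt c/2$, and the estimates below are uniform in such $s$. Put
\[
\xi_i=\frac{Px_i}{\sqrt{ns}}\one_{\{|x_i|^2\le n/d_n^2\}},\qquad t=\frac{\bar\sigma^2}s,\qquad R=\frac1s\big(P(\bar V-\bar\sigma^2I)P\big)_+,\qquad\delta=\frac{d_n}{12}.
\]
As $d_n^{-2}\le\log n$, we have $n\E\xi_1\xi_1^*\preceq P\bar VP/s\preceq tI+R=W$. As $P\bar VP\preceq\sigma^2P$, we have $\|R\|\le|\sigma^2-\bar\sigma^2|/s\to0$. Moreover $\tr R\le p\sqrt{\nu_n}/s$, so $\tr(RW)\le Cnd_n^{15}$. By \eqref{tensor} with $G=P$,
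\[
\mu\le s^{-4}(1+d_n^{-2})^4\tau_n\le Cd_n^{22}.
\]
The bound of Lemma \ref{barrier} is thus at most $Cnd_n^2$, and its level is $1+(1+3\delta)t=1+\theta_n/s$.

Delete also the indices with $|x_i|^2>n/d_n^2$. Their expected number is at most $d_n^2\tr V\le Cnd_n^2$. Since $|Px_i|\le|x_i|$, the remaining set $J$ satisfies
\[
PT_J(s)P\preceq\sum_{i\in J}\frac{\xi_i\xi_i^*}{1+|\xi_i|^2}.
\]
So the deletion number of the hereditary property $\|PT_J(s)P\|\le1+\theta_n/s$ has mean at most $Cnd_n^2\le nd_n/4$. By Lemma \ref{mcd}, it exceeds $nd_n/2$ with probability at most $e^{-nd_n^2/8}$. There are at most $n^2$ values of $s$.
\end{proof}

\subsection{The spike eigenvalues}

\begin{proof}[Proof of Proposition \ref{signal}]
Replacing $(x,s)$ by $(x/\sigma,s/\sigma^2)$, we may assume $\sigma=1$. Put $t=1/s$, $u=1+t$ and $\rho=\kappa ct^2$. The hypothesis on $s$ says that $\rho<1$ and $u(1-1/\alpha_*)>1$. Choose successively constants $\beta\in(0,1/2)$, $K\in\mathbb N$, $\gamma>0$ and $M\ge1$ such that
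\begin{equation}\label{constants}
u\Big(1-\frac1{\alpha_*}\Big)(1-2\beta)>1,\qquad\rho^{K+1}\le\frac\beta8,\qquad\frac{3\gamma}{1-\rho}=\frac\beta8,\qquad t\,\psi(2/M)\le\gamma .
\end{equation}

\noindent\emph{Step 1: truncation.} Let $e_n=(\tr(V-I)/n)^{1/2}\to0$ and
\[
z=y\,\one_{\{|y|^2\le Mp,\ |x|^2\le|y|^2+e_nn\}},\qquad\Gamma=\E zz^*,\qquad Q_J=\sum_{i\in J}\frac{z_iz_i^*}{ns+|z_i|^2}.
\]
Then
\begin{equation}\label{TQ}
T_J(s)\succeq(1+te_n)^{-1}\,V^{1/2}Q_JV^{1/2}.
\end{equation}
By Markov's inequality, the truncation event fails with probability at most $1/M+e_n$. From \eqref{UI}, \eqref{constants} and \eqref{kappa} we get, for large $n$,
\begin{equation}\label{Gamma}
(t-\gamma)I\preceq t\Gamma\preceq tI,\qquad\E\big[|z|^2zz^*\big]\preceq(\kappa c+o(1))\,nI .
\end{equation}
If $|b|^2\le Mp$, the variable $|\ip zb|/(Mp)$ lies in $[0,1]$ and has mean at most $p^{-1/2}$. So \eqref{UI} gives, uniformly in such $b$ and in $v$,
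\begin{equation}\label{third}
\E\big[|\ip zb|\,\ip zv^2\big]\le Mp\,\psi(p^{-1/2})|v|^2=o(n)|v|^2 .
\end{equation}
In particular $\E\ip{z_1}{z_2}^4\le Mp\,\E|\ip{z_1}{z_2}|^3=o(n^3)$.

\smallskip
\noindent\emph{Step 2: a non-backtracking operator.} Let $\E_i$ denote integration over $z_i$ alone. For a bounded $\R^p$-valued function $f$ of $z_1,\dots,z_n$, put $\|f\|_2^2=\E|f|^2$ and
\[
\mathcal Bf=\sum_{i=1}^nZ_i\,\E_if,\qquad Z_i=\frac{z_iz_i^*-\Gamma}n .
\]
Say that $f$ has degree at most $K$ if it is a sum of functions of at most $K$ of the $z_i$. Its orthogonal Hoeffding decomposition $f=\sum_{\#S\le K}f_S$ then gives
\begin{equation}\label{ES}
\sum_j\|f-\E_jf\|_2^2=\sum_S(\#S)\|f_S\|_2^2\le K\|f\|_2^2 .
\end{equation}
We claim that, uniformly over such $f$,
\begin{equation}\label{iso}
\|\mathcal Bf\|_2^2=\frac1{n^2}\sum_i\E\big[|z_i|^2\ip{z_i}{\E_if}^2\big]+o(1)\|f\|_2^2 .
\end{equation}

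The diagonal terms are $\|Z_i\E_if\|_2^2=n^{-2}\E[|z_i|^2\ip{z_i}{\E_if}^2]-n^{-2}\|\Gamma\E_if\|_2^2$. They give the main term, with a total error at most $\|f\|_2^2/n$.

For $i\ne j$, put $f_{ij}=\E_i(f-\E_jf)$, which does not depend on $z_i$. Then
\[
\E\ip{Z_i\E_if}{Z_j\E_jf}=\E\ip{Z_if_{ij}}{Z_j\E_jf}=\E\ip{Z_if_{ij}}{Z_jf_{ji}} .
\]
Indeed, the term dropped in the first equality depends on $z_j$ only through the centred factor $Z_j$, and the term dropped in the second depends on $z_i$ only through $Z_i$. Multiply the last expectation by $n^2$ and expand it. The three terms containing $\Gamma$ contribute at most $(2\sqrt{Mp}+1)\|f_{ij}\|_2\|f_{ji}\|_2$ in absolute value. The fourth satisfies
\begin{align*}
\big|\E\big[\ip{z_i}{z_j}\ip{z_i}{f_{ij}}\ip{z_j}{f_{ji}}\big]\big|
&\le\tfrac12\E\big[|\ip{z_i}{z_j}|\big(\ip{z_i}{f_{ij}}^2+\ip{z_j}{f_{ji}}^2\big)\big]\\
&=o(n)\big(\|f_{ij}\|_2^2+\|f_{ji}\|_2^2\big),
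\end{align*}
by \eqref{third} applied to $z_i$ in the first summand and to $z_j$ in the second. Finally $\sum_{i\ne j}\|f_{ij}\|_2^2\le nK\|f\|_2^2$ by \eqref{ES}. This proves \eqref{iso}.

Fix a deterministic unit vector $v$; all estimates below are uniform in $v$. The vector $w_k=\mathcal B^kv$ is the sum of $Z_{i_1}\cdots Z_{i_k}v$ over all $k$-tuples of distinct indices. Hence the $w_k$ are orthogonal in $L^2$. By \eqref{iso} and \eqref{Gamma}, $t^{2k}\|w_k\|_2^2\le\rho^k+o(1)$ for $k\le K+1$. Our test vector is $w=\sum_{k=0}^Kt^kw_k$. With $m=\|w\|_2^2$, we have $\E w=v$ and
\begin{equation}\label{wfacts}
m\le\frac1{1-\rho}+o(1),\qquad t\,\E\ip w{\mathcal Bw}=m-1,\qquad t^2\|\mathcal Bw\|_2^2\le m-1+\rho^{K+1}+o(1).
\end{equation}

\noindent\emph{Step 3: a lower bound in expectation.} Define
\[
\Phi_J(v)=\sup_{\zeta\in\R^p}\big\{2\ip v\zeta-(u+2\gamma)|\zeta|^2+\zeta^*Q_J\zeta\big\}\in(0,\infty].
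\]
This is nondecreasing in $J$. It equals $v^*((u+2\gamma)I-Q_J)^{-1}v$ when $\|Q_J\|<u+2\gamma$. Put $a_i=\ip{z_i}{\E_iw}$ and $b_i=\ip{z_i}w$. The inequality $b^2/\lambda\ge2\ell b-\ell^2\lambda$, with $\lambda=ns+|z_i|^2$ and $\ell=ta_i/n$, gives
\[
\frac{b_i^2}{ns+|z_i|^2}\ge\frac{2t}na_ib_i-\frac tna_i^2-\frac{t^2}{n^2}a_i^2|z_i|^2 .
\]
Let $\varepsilon>0$. Taking $\zeta=w$, we get $\Phi_J(v)\ge F-F'$ for all $J$ with $\#J^c\le\varepsilon n$, where
\begin{align*}
F&=2\ip vw-(u+2\gamma)|w|^2+\frac{2t}n\sum_{i=1}^na_ib_i-\frac tn\sum_{i=1}^na_i^2-\frac{t^2}{n^2}\sum_{i=1}^na_i^2|z_i|^2,\\
F'&=\frac{2t}n\max_{\#S\le\varepsilon n}\sum_{i\in S}|a_ib_i| .
\end{align*}
Let $m'=\frac1n\sum_i\E a_i^2=\frac1n\sum_i\E\ip{\E_iw}{\Gamma\E_iw}$. By \eqref{Gamma} and \eqref{ES}, $tm'\ge(t-\gamma)m-o(1)$. Also
\[
\frac1n\sum_ia_ib_i=\ip w{\mathcal Bw}+\frac1n\sum_i\ip w{\Gamma\E_iw},
\]
and the last term has mean $m'$. Using \eqref{iso} for the last sum in $F$, then \eqref{wfacts} and \eqref{constants}, we find
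\begin{align*}
\E F&\ge2-(u+2\gamma)m+2(m-1)+tm'-(m-1+\rho^{K+1})-o(1)\\
&\ge1-3\gamma m-\rho^{K+1}-o(1)\ \ge\ 1-\beta/4-o(1).
\end{align*}

We turn to $F'$. Since $b_i=a_i+\ip{z_i}{w-\E_iw}$, inequality \eqref{ES} gives
\[
\frac1n\sum_i\E b_i^2\le2m+2KMmp/n\le C .
\]
For any $L>0$ we have $a_i^2\le2L|w|^2+2L|w-\E_iw|^2+a_i^2\one_{\{a_i^2>L|\E_iw|^2\}}$. As $z_i$ is independent of $\E_iw$, this yields
\[
\frac1n\,\E\max_{\#S\le\varepsilon n}\sum_{i\in S}a_i^2\le\big(2L\varepsilon+2LK/n+\omega(L)\big)m .
\]
By the Cauchy--Schwarz inequality, we can fix first $L$ and then $\varepsilon>0$ so that $\E F'\le\beta/8$ for large $n$. Then $\E(F-F')\ge1-\beta/2$ for large $n$.

\smallskip
\noindent\emph{Step 4: a lower bound with high probability.} Since $\|Z_i\|\le C$, we have $|w|,|\E_iw|\le(Cn)^K$, and so $F-F'\le n^{C}$ surely. Step 3 then implies $\Pb(F-F'\ge1-\beta)\ge\frac\beta2n^{-C}$.

The property $\Phi_J(v)<1-\beta$ is hereditary, because $\Phi_\emptyset(v)=1/(u+2\gamma)<1-\beta$ by \eqref{constants}. We have just shown that its deletion number $D_v$ satisfies $\Pb(D_v>\varepsilon n)\ge\frac\beta2n^{-C}$. By the first bound of Lemma \ref{mcd}, this forces $\E D_v\ge3\varepsilon n/4$ for large $n$. The second bound then gives
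\begin{equation}\label{Dv}
\Pb(D_v\le\varepsilon n/2)\le e^{-\varepsilon^2n/8}.
\end{equation}

Next apply Lemma \ref{barrier} to $\xi_i=z_i/\sqrt{ns}$, with $R=0$ and a fixed $\delta\le1/3$ such that $3\delta t\le\gamma$ and $2c\delta^2<\varepsilon/8$. Here $\mu\to0$ by Step 1. By Lemma \ref{mcd}, with probability at least $1-e^{-\varepsilon^2n/32}$ there is a set $J_0$ with $\#J_0^c\le\varepsilon n/4$ and $\|Q_{J_0}\|\le u+\gamma$.

The unit sphere of the spike space $\ker P$ has a $(\beta\gamma/2)$-net with at most $(1+4/(\beta\gamma))^{q_0}=e^{o(n)}$ points. Put $\varepsilon_0=\varepsilon/4$. By \eqref{Dv}, for large $n$ and with probability at least $1-e^{-\varepsilon_0^2n/4}$, the set $J_0$ exists and $D_v>\varepsilon n/2$ for every $v$ in the net. We work on this event.

\smallskip
\noindent\emph{Conclusion.} Let $\#J^c\le\varepsilon_0n$, $Q=Q_{J\cap J_0}$ and $G=((u+2\gamma)I-Q)^{-1}$. Then $0\prec G\preceq I/\gamma$, and $v^*Gv\ge1-\beta$ on the net. Hence $v^*Gv\ge1-2\beta$ for every unit vector $v\in\ker P$. For such a $v$, the vector $\zeta=Gv$ satisfies
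\[
\zeta^*Q\zeta=(u+2\gamma)|\zeta|^2-v^*Gv,\qquad\zeta^*V^{-1}\zeta\le|\zeta|^2-\Big(1-\frac1{\alpha_*}\Big)(v^*Gv)^2 .
\]
By the first inequality of \eqref{constants}, $\zeta^*Q\zeta>(u+2\gamma)\zeta^*V^{-1}\zeta$. Thus the Rayleigh quotient of $V^{1/2}QV^{1/2}$ exceeds $u+2\gamma$ on the $q_0$-dimensional space $V^{-1/2}G(\ker P)$. By \eqref{TQ}, $\lambda_{q_0}(T_J(s))\ge(u+2\gamma)/(1+te_n)\ge u+\gamma$ for large $n$.
\end{proof}

\section{Optimality of the Threshold and of the Assumptions}

Fix $\alpha>1$. We say that an estimator \emph{resolves} $\alpha$ on a class of models if its probability of error tends to zero for every sequence of models in the class which has $\sigma=1$ and either no spike or the single spike $\alpha$. The estimator may depend on $\alpha$ and on the class.

\begin{theorem}\label{optimal}
Let $p/n\to c>0$.
\begin{itemize}
\item[(a)] Let $1\le\kappa_0<\infty$ and $1<\alpha<1+\sqrt{\kappa_0c}$. No estimator resolves $\alpha$ on the models which satisfy Assumption \ref{A1} with $\kappa=\kappa_0$.
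\item[(b)] Without Assumption \ref{A1}, no estimator resolves any $\alpha>1$, even if $y$ has independent centred components and $|y|^2/p\to1$ in probability.
\item[(c)] Let $p=n$. No function of the eigenvalues of $S_n$ resolves any $\alpha>1$ on the models which satisfy Assumption \ref{A1} with $\kappa=1$.
\end{itemize}
\end{theorem}

Part (a) is a reduction to the following result of Onatski, Moreira \& Hallin \cite{OMH}.

\begin{proposition}\label{contig}
Consider $\ell$ independent centred Gaussian vectors of $\R^p$, with $p/\ell\to c'>0$. If $1<\alpha<1+\sqrt{c'}$ and $|v|=1$, the laws of the sample eigenvalues under the covariances $I$ and $I+(\alpha-1)vv^*$ are mutually contiguous.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{optimal}]
(a) Let $y=\sqrt{\kappa_0}\,\chi\zeta$, where $\zeta\sim\mathcal N(0,I)$ and $\chi$ is an independent Bernoulli variable of mean $1/\kappa_0$. Then $\kappa=\kappa_0$. Suppose that an estimator resolves $\alpha$. Its error then tends to zero under $V=I$, and also under $V=I+(\alpha-1)vv^*$ with $v$ uniform on the sphere. By Markov's inequality, we can fix deterministic values of $(\chi_1,\dots,\chi_n)$ such that $\ell=\sum_i\chi_i\sim n/\kappa_0$ and both conditional errors tend to zero. This gives a consistent test based on $\ell$ Gaussian vectors, with $p/\ell\to\kappa_0c$.

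Under both hypotheses the law of the $p\times\ell$ data matrix is invariant under left and right orthogonal transformations. Its conditional law given the singular values is therefore the same. By Proposition \ref{contig} the two laws are contiguous, which is a contradiction.

(b) Let the first component of $y$ equal $\pm n$ with probability $1/(2n^2)$ each, and $0$ otherwise. Let the other components be standard Gaussian. With probability at least $1-1/n$, the choices $V=I$ and $V=\operatorname{diag}(\alpha,1,\dots,1)$ produce the same sample.

(c) Let $V=I$ and $y=\varrho\zeta$, where $\zeta\sim\mathcal N(0,I)$ and $\varrho\ge0$ is independent of $\zeta$. Let $\varrho^2$ take the values $\alpha$, $0$, $1$ with probabilities $1/n$, $(\alpha-1)/n$, $1-\alpha/n$. Then $\E yy^*=I$, Assumption \ref{A1} holds, $\kappa=1$ and $q_0=0$. With probability tending to $e^{-\alpha}$, one $\varrho_i^2$ equals $\alpha$ and all the others equal $1$. Given this event, the transpose of the square data matrix is a Gaussian sample with one spike $\alpha$. Transposition preserves singular values. An estimator which is consistent for that Gaussian model therefore returns $1$ here with probability at least $e^{-\alpha}-o(1)$.
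\end{proof}

Part (a) concerns the whole class with a given $\kappa$. Additional knowledge of the law, such as ellipticity with a nonvanishing radius, can allow a lower threshold.

\section{Case of Bounded Spikes: a Polynomial-Time Estimator}

The definition of $\hat q_n$ contains a minimum over subsets. When $\sum_k\alpha_k$ is bounded, as in \cite{PY12}, a convex problem can replace it. Write $d=\hat d_n$. For $s\in\mathcal S(\hat\theta_n)$ and weights $\pi\in[0,1]^n$, put
\[
X_i=\frac{s\,x_ix_i^*}{ns+|x_i|^2},\qquad A_s(\pi)=\sum_i\pi_iX_i-(s+\hat\theta_n)I,\qquad
\Psi_s(\pi)=\|A_s(\pi)_+\|_F^2+\frac{d^{-1/3}}n\sum_i(1-\pi_i).
\]
The procedure is as follows.
\begin{itemize}
\item For each $s\in\mathcal S(\hat\theta_n)$, find $\pi^s$ with $\Psi_s(\pi^s)\le\min\Psi_s+n^{-6}$.
\item Count the eigenvalues of $A_s(\pi^s)$ which exceed $d^{1/4}$.
\item Return the largest count, denoted by $\tilde q_n$.
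\end{itemize}
The number $\|A_+\|_F$ is the Frobenius distance from $A$ to the cone of negative semidefinite matrices, and $\|X_i\|_F\le s\le n$. So $\Psi_s$ is convex with a $2n^3$-Lipschitz gradient, and projected gradient descent finds $\pi^s$ in polynomially many steps.

\begin{theorem}
If in addition $\sum_{k\le q_0}\alpha_k=O(1)$, both parts of Theorem \ref{main} hold for $\tilde q_n$.
\end{theorem}

\begin{proof}
We argue almost surely for large $n$, using \eqref{sandwich} and the three propositions of Section 3.

\smallskip
\noindent\emph{Case of $j=q_0+1$.} Fix $s\in\mathcal S(\hat\theta_n)$ and take $J$ from Proposition \ref{noise}. Put $A=A_s(\pi^s)$ and $B=\sum_{i\notin J}\pi_i^sX_i$, so that $\|B\|_F\le n^2$. Multiply the weights outside $J$ by $1-n^{-5}$. The distance formula gives $\|(A-n^{-5}B)_+\|_F\le\|A_+-n^{-5}B\|_F$. Since $\#J^c\le nd$, near-optimality of $\pi^s$ implies
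\[
-n^{-6}\le-2n^{-5}\tr(A_+B)+n^{-6}+n^{-5}d^{2/3}.
\]
Hence $\tr(A_+B)\le d^{2/3}$. Suppose that $q_0+1$ eigenvalues of $A$ exceed $d^{1/4}$. The span of their eigenvectors contains a unit vector $v=Pv$. Then $v^*Av>d^{1/4}$ and $A_+\succeq d^{1/4}vv^*$, so $v^*Bv\le d^{5/12}$. But
\[
v^*(A-B)v\le s\|PT_J(s)P\|-s-\hat\theta_n\le0 .
\]
This gives $d^{1/4}<d^{5/12}$, which is false for $d<1$.

\smallskip
\noindent\emph{Case of $1\le j\le q_0$.} Take $s$ as in Proposition \ref{signal}, $s_n=\lfloor ns\rfloor/n$, and the set $J$ of Proposition \ref{noise} for $s_n$. Let $J_1$ consist of the $i\in J$ with $|(I-P)x_i|^2\le\log n$. We have $\E|(I-P)x|^2=\sigma^2\sum_k\alpha_k\le C$. By Hoeffding's inequality and the Borel--Cantelli lemma,
\[
\#J_1^c\le nd_n/2+Cn/\log n\le nd,\qquad\sum_{i\in J_1}|(I-P)x_i|^2\le Cn .
\]
For $T\succeq0$ we have $\|T\|\le\|PTP\|+\|(I-P)T(I-P)\|$. So $A_{s_n}(\one_{J_1})$ has largest eigenvalue at most $C$. It has at most $q_0=O(1)$ positive eigenvalues, by the min-max principle. Therefore $\min\Psi_{s_n}\le C$, and $\sum_i(1-\pi_i^{s_n})\le Cnd^{1/3}$. All but $Cnd^{1/6}\le\varepsilon_0n$ weights are thus at least $1-d^{1/6}$. Proposition \ref{signal} gives
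\[
\lambda_{q_0}\big(A_{s_n}(\pi^{s_n})\big)\ge(1-d^{1/6})\,s_n\Big(1+\frac{\sigma^2}s+\gamma\Big)-s_n-\hat\theta_n\longrightarrow s\gamma>0 ,
\]
which eventually exceeds $d^{1/4}$.
\end{proof}

\section{Comparison with Related Methods}

\subsection{Methods based on the sample eigenvalues}

The gap rules \cite{PY12,PY14,Onatski}, the sequential tests of Kritchman \& Nadler \cite{KN} and the information criteria \cite{BCF,CMC,HZGZ} are functions of the eigenvalues of $S_n$. By Theorem \ref{optimal}(c), no choice of their parameters gives the conclusion of Theorem \ref{main}. The difficulty already appears for i.i.d.\ components. If their tail is regularly varying with index in $(2,4)$ and $V=I$, the top eigenvalues of $S_n$ have a Poisson limit on a diverging scale \cite{ABP}. Each of the first gaps then tends to infinity in probability, and the rule of \cite{PY12} fails.

Some of the literature on light tails covers situations which we do not, such as very large spikes \cite{CHP} and non-white noise \cite{Onatski,DHX}.

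\subsection{Robust methods and dependent components}

Couillet \cite{Couillet} studies the spikes of Maronna's estimator under elliptical noise, and Hu, Xie, Zhang \& Zhou \cite{HXZZ} remove spurious factors in heavy-tailed elliptical models. Qiu, Li \& Yao \cite{QLY} and Jha \cite{Jha} use coordinatewise ranks in factor models. Such methods can tolerate very heavy tails, but their guarantees use ellipticity or the structure of the noise in the observed coordinates. The model of \cite{PY12}, with its unknown rotation, provides neither.

The closest work on dependent components is that of Chafa\"i \& Tikhomirov \cite{CT}. They obtain the sharp bound $(1+\sqrt c)^2$ for the top eigenvalue in the white case, from tail bounds on the norms of all projections of $y$. Chen \& Lyu \cite{CL} obtain Tracy--Widom fluctuations from concentration of quadratic forms. Lemma \ref{barrier} needs neither type of hypothesis, because the acceptance rule and inequality \eqref{tensor} take their place. In return, its conclusion holds only after reweighting and deletion.

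\section{Extension to Corrupted Observations}

With fixed parameters, the count $N_n$ also tolerates a positive proportion of arbitrary observations.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}(ii), there are $\varepsilon_1>0$ and $\theta_1>\sigma^2$ with the following property. Fix $0<\varepsilon\le\varepsilon_1$ and $\sigma^2<\theta\le\theta_1$. Almost surely, for large $n$, $N_n(\varepsilon,\theta)=q_0$ on every sample obtained by replacing at most $\varepsilon n/2$ observations.
\end{corollary}

\begin{proof}
With the constants of Proposition \ref{signal}, take $\varepsilon_1=2\varepsilon_0/3$ and $\theta_1=\sigma^2+s\gamma/2$. We repeat the proof of Theorem \ref{main}. For the upper bound, delete the replaced observations together with those of Proposition \ref{noise}. For the lower bound, every $J$ with $\#J^c\le\varepsilon n$ contains at least $(1-\varepsilon_0)n$ original observations, and the others add a positive semidefinite matrix.
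\end{proof}

Our results are asymptotic. The level $\hat d_n$ was chosen to be valid for all laws at once and it decreases very slowly, so we make no claim about moderate sample sizes. We leave open a practical calibration, the boundary case $\alpha_{q_0}=1+\sqrt{\kappa c}$, and spikes too large for Assumption \ref{A2}.

\end{document}
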